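# A Short Proof of Convergence for Bregman Gradient Descent and Proportional Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the convergence theorem of Birnbaum, Devanur and Xiao [BDX], both in its general form and in its form for Fisher markets.

- *The $O(1/t)$ bound for gradient descent with a Bregman divergence follows from one observation: each iterate minimizes the objective plus a certain affine function. No identity or inequality between Bregman divergences is needed.*
- *For Proportional Response, with linear or spending constraint utilities, we prove the bound directly from the update rule and $\log r\le r-1$. The proof uses no gradients and no Lagrange multipliers.*
- *For linear utilities and uniform initial bids, the same proof improves the constant $\log(mn)$ to $\log\min(m,n)$, which is asymptotically sharp.*

## 1 Introduction

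Proportional Response (PR) is a distributed algorithm for computing market equilibria [WZ07, Zha09]. Birnbaum, Devanur and Xiao [BDX] showed that its error after $t$ rounds is $O(1/t)$. They first proved this rate for gradient descent with a Bregman divergence, under the condition now called *relative smoothness*, and then identified PR as an instance of that method. In this paper we give short proofs of both convergence statements, neither of which depends on the other.

### 1.1 Gradient Descent with a Bregman Divergence

Let $f$ and $h$ be convex functions that are finite on a convex set $C$, and put

$$\ell_f(z;y)=f(y)+\langle\nabla f(y),z-y\rangle,\qquad d(z,y)=h(z)-\ell_h(z;y).$$

Given $\gamma>0$ and $y(0)\in C$, the method chooses

$$y(t+1)\in\arg\min_{z\in C}\big\{\ell_f(z;y(t))+\gamma\, d(z,y(t))\big\}.\tag{1}$$

For (1) to make sense, $f$ and $h$ must be differentiable at the iterates. The smoothness condition is that, for every iterate $y$,¹

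$$f(z)\le \ell_f(z;y)+\gamma\, d(z,y)\qquad\forall z\in C.\tag{2}$$

**Theorem 1** ([BDX, Theorem 3]). *Under Condition (2), for all $z\in C$ and $T\ge1$,*

$$f(y(T))-f(z)\le\frac{\gamma\, d(z,y(0))}{T}.$$

¹ In [BDX], the divergence and Condition (2) are stated for all $y$ in the relative interior of $C$. This implies (2) at every point of $C$ where $f$ and $h$ are differentiable, because the gradient of a convex function is continuous on the set where it exists [Roc70, Theorem 25.5].

### 1.2 Fisher Markets and Proportional Response

A market has $m$ divisible goods in unit supply, and $n$ buyers whose budgets $B_i>0$ sum to 1. Utilities are described by finitely many *segments*. A segment $e$ belongs to one buyer and one good. It yields utility $u_e>0$ per unit of the good, and at most $c_e\in(0,\infty]$ may be spent on it. Linear utilities have one segment for each pair $(i,j)$ with $u_{ij}>0$, and no caps. We assume that every good has a segment and that the caps of buyer $i$ total at least $B_i$.

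In any expression involving $e$, the letters $i$ and $j$ denote its buyer and its good. Let $S$ be the set of bid vectors $a$ with $0\le a_e\le c_e$ in which each buyer $i$ spends exactly $B_i$. Bids determine prices, allocations and an objective value:

$$p_j(a)=\sum_{e\text{ of good }j}a_e,\qquad x_e(a)=\frac{a_e}{p_j(a)},\qquad \varphi(a)=\sum_e a_e\log\frac{p_j(a)}{u_e}.$$

Terms with weight zero are omitted from all sums. Minimizing $\varphi$ over $S$ is the convex program of [BDX], which in the linear case is also due to Shmyrev [Shm09]. Its solutions are equilibria (see Appendix A).

We write $p(t)$ and $x(t)$ for the prices and allocations of the bids $b(t)$. The PR dynamics is

$$b_e(t)=\min\big\{c_e,\ \lambda_i(t)\,u_e\,x_e(t-1)\big\},\tag{3}$$

where $\lambda_i(t)>0$ is chosen so that buyer $i$ spends $B_i$.² The initial bids are any positive numbers with sum 1. They may violate the caps, and may include bids on segments of zero utility, which count towards $p(0)$ and are dropped afterwards. For $t\ge1$, the vector $b(t)$ is positive and lies in $S$.

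Let $D(\alpha\,\|\,\beta)=\sum_k\alpha_k\log(\alpha_k/\beta_k)$.

**Theorem 2.** *With linear or spending constraint utilities, for all $a\in S$ and $T\ge1$,*

$$\varphi(b(T))-\varphi(a)\le\frac1T\sum_e a_e\log\frac{x_e(a)}{x_e(0)}\le\frac{D(a\,\|\,b(0))}{T}.$$

The outer inequality, with $a$ optimal, is the bound of [BDX].

² In [BDX, Section 3.1] the update is computed by a loop: divide the remaining budget proportionally among the uncapped segments, fix those that overflow at their caps, and repeat. (We read their $\bar B_i$ as the remaining budget.) Each pass frees money and raises the proportionality factor. A segment that overflows once would therefore also overflow at the final factor, so the loop returns (3).

### 1.3 Related Work and Motivation

The proof of Theorem 1 in [BDX] rests on the three-point identity for Bregman divergences and the resulting lemma of Chen and Teboulle [CT93]. So do the later treatments in [BBT17, LFN18, Teb18, CCT18]. Other proofs use Fenchel duality [GP18] or a combination of inequalities found by computer [DTAB22].

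The closest work, and the shortest route we know, is Byrne's [Byr08]; see Byrne and Lee [BL15, Sections 2.1, 4 and 10]. Byrne views (1) as a proximal step with kernel $\gamma h-f$, and telescopes the gap between the upper model and the objective. We use the same potential. The hypothesis of our Lemma 3 is a rearrangement of his SUMMA inequality, which is related to the five-point property of Csiszár and Tusnády [CT84]. Léger and Aubin-Frankowski [LA23] derive $O(1/t)$ rates from that property. The fact that the gap vanishes to first order is also familiar in majorization-minimization [Mai15].

Our contribution is the way the hypothesis of Lemma 3 is verified. Byrne obtains it from a three-point expansion of the model into two Bregman divergences. We show that this calculation can be dropped.

For PR, the direct argument of Zhang [Zha09] bounds the best iterate, and that of Cheung, Cole and Tao [CCT25] bounds the average price. The last-iterate bounds we know, for PR and its relatives, pass through mirror descent [BDX, CCT18, CL26]. Our proof gets the last iterate directly, in the spirit of Arimoto's analysis of his algorithm for channel capacity [Ari72].

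**Organization:** Sections 2 and 3 prove Theorems 1 and 2. Section 4 derives the sharp constant and compares the proofs with earlier ones. Section 5 lists two questions.

## 2 Gradient Descent

Both theorems come from the following telescoping lemma.

**Lemma 3.** *Let $f$ and $s_0,s_1,\ldots$ be real functions on a set $C$, with every $s_t\ge0$. Suppose that for each $t\ge1$ the point $y(t)\in C$ satisfies $s_t(y(t))=0$ and minimizes*

$$F_t:=f+s_{t-1}-s_t$$

*over $C$. Then $f(y(T))-f(z)\le s_0(z)/T$ for all $z\in C$ and $T\ge1$.*

*Proof.* We have $f(y(t))\le F_t(y(t))\le F_t(z)$, that is,

$$f(y(t))-f(z)\le s_{t-1}(z)-s_t(z).\tag{4}$$

For $t\ge2$, taking $z=y(t-1)$ gives $f(y(t))\le f(y(t-1))$. Summing (4) therefore gives

$$T\big(f(y(T))-f(z)\big)\le\sum_{t=1}^T\big(f(y(t))-f(z)\big)\le s_0(z).\qquad\square$$

*Proof of Theorem 1.* Let $s_t\ge0$ be the slack in Condition (2):

$$s_t(z)=\ell_f(z;y(t))+\gamma\, d(z,y(t))-f(z).$$

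Its value and its gradient vanish at $y(t)$. Every $s_t$ is $\gamma h-f$ plus an affine function. Hence $F_t$ is $f$ plus an affine function, and is convex.

By (1), the point $y(t)$ minimizes $f+s_{t-1}$ over $C$, so this function has nonnegative slope at $y(t)$ towards every point of $C$. Subtracting $s_t$ does not change these slopes. Since $F_t$ is convex, $y(t)$ minimizes $F_t$ as well.

Now Lemma 3 applies, and $s_0(z)\le\gamma\, d(z,y(0))$ because $\ell_f(z;y(0))\le f(z)$. □

The proof also contains the two companion statements [BDX, Lemmas 4 and 5]. The total error is bounded by the last display of Lemma 3. The values decrease from time 0 on by (4), since here $s_0(y(0))=0$ too.

## 3 PR without Gradient Descent

We use only Lemma 3 and Gibbs' inequality, which is $\log r\le r-1$ applied term by term:

$$D(\alpha\,\|\,\beta)\ge\sum_k\alpha_k-\sum_k\beta_k\qquad(\alpha,\beta\ge0).\tag{5}$$

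*Proof of Theorem 2 for linear utilities.* For $a\in S$, let

$$s_t(a)=\sum_e a_e\log\frac{x_e(a)}{x_e(t)}=\sum_e a_e\log\frac{a_e}{p_j(a)\,x_e(t)}.$$

The denominators on the right sum to at most 1, so $s_t\ge0$ by (5). For $t\ge1$ we have $s_t(b(t))=0$, and substituting $x_e(t)=b_e(t)/p_j(t)$ gives

$$\varphi(a)+s_{t-1}(a)-s_t(a)=\sum_e a_e\log\frac{p_j(a)\,x_e(t)}{u_e\,x_e(t-1)}=D(p(a)\,\|\,p(t))+\sum_e a_e\log r_e,\tag{6}$$

where $r_e=b_e(t)/(u_e\,x_e(t-1))$.

The first term on the right is minimized at $a=b(t)$, by (5). The second is constant on $S$, because $r_e=\lambda_i(t)$ and buyer $i$ always spends $B_i$. So Lemma 3 gives the first inequality of the theorem. The second follows from (5), since

$$s_0(a)=D(a\,\|\,b(0))-D(p(a)\,\|\,p(0)).\qquad\square$$

### 3.1 Spending Constraints

*Proof of Theorem 2 in general.* Only the last term of (6) needs a new argument: we must show that it is minimized at $a=b(t)$. By (3), each segment has either $r_e=\lambda_i(t)$, or else $r_e<\lambda_i(t)$ and $b_e(t)=c_e\ge a_e$. Each buyer spends the same amount in $a$ and in $b(t)$, so

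$$\sum_e\big(a_e-b_e(t)\big)\log r_e=\sum_e\big(a_e-b_e(t)\big)\log\frac{r_e}{\lambda_i(t)}.$$

Every term on the right is nonnegative. □

## 4 Convergence Properties

Let $b^\star$ minimize $\varphi$ over $S$.

### 4.1 An improved bound

**Corollary 4.** *For linear utilities and initial bids $b_{ij}(0)=B_i/m$,*

$$\varphi(b(T))-\varphi(b^\star)\le\frac{\log\min(m,n)}{T}.$$

*For every $T$, there are markets with $m=n\to\infty$ that attain this bound up to a factor $1-o(1)$.*

*Proof.* Here $x_{ij}(0)=B_i$, so the sum in Theorem 2 is

$$\sum_{i,j}a_{ij}\log\frac{a_{ij}}{B_i\,p_j(a)}.$$

Since $a_{ij}\le p_j(a)$, this is at most the entropy of the budgets, and hence at most $\log n$. Since $a_{ij}\le B_i$, it is also at most the entropy of $p(a)$, and hence at most $\log m$.

For sharpness, take $m=n\ge3$, equal budgets and $K=n/\log n$. Let $u_{ii}=K^{1/T}$, and $u_{ij}=1$ for $j\ne i$. By symmetry all prices remain $1/n$, so at time $T$ buyer $i$ spends the fraction $K/(K+n-1)$ of her budget on good $i$. Spending everything on good $i$ is optimal, as this minimizes both $\sum_jp_j\log p_j$ and $-\sum_{i,j} a_{ij}\log u_{ij}$. Hence

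$$\varphi(b(T))-\varphi(b^\star)=\frac{n-1}{K+n-1}\cdot\frac{\log K}{T}=(1-o(1))\frac{\log n}{T}.\qquad\square$$

The measures of approximation in [BDX, Section 4.1] are all bounded in terms of $\varphi(b(T))-\varphi(b^\star)$, so they inherit the improvement.

### 4.2 Comparison with earlier proofs

For Theorem 1, [BDX] use the three-point identity, the Chen–Teboulle lemma and a corollary of it, a one-step estimate, and a separate descent lemma. Byrne's route is shorter, but still needs the three-point expansion. Our saving over his is that one step, which is the only calculation in his argument. What remains is the first-order test for a minimum and a telescoping sum.

For Theorem 2 the saving is larger. In addition to all of Theorem 1, the mirror descent proof needs:

- the gradient of $\varphi$ and a formula for its Bregman divergence;
- a verification of Condition (2), using the joint convexity of $x\log(x/y)$;
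- a Lagrangian computation identifying PR with (1), and a second one for the caps.

In Section 3, the identity (6), Gibbs' inequality and one sign check replace all of these.

## 5 Conclusion and Future Work

The potential in Section 3 compares allocations rather than bids. This suggests two questions.

- Does such a potential give a last-iterate rate for the gross substitutes dynamics of [CCT25]?
- Is there an equally short argument when the total spending on a good is capped, so that the buyers' updates are coupled?

## A Minimizers Are Equilibria

The proofs above do not use the following fact, but it gives Theorem 2 its meaning. The argument is the optimality argument of [BDX, Theorems 1 and 2], written as an exchange.

**Proposition 5.** *If $b^\star$ minimizes $\varphi$ over $S$, then the prices $p^\star=p(b^\star)$ are positive. The allocation $x(b^\star)$ clears the market, and gives each buyer a best bundle at these prices subject to her budget and caps.*

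*Proof.* If $p^\star_j=0$, let a buyer who has a segment of good $j$ move $\epsilon$ of her money to it. This changes $\varphi$ by $\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. So all prices are positive, and the market clears by the definition of $x$.

Let $\rho_e=u_e/p^\star_j$ be the utility per unit of money. Let $\beta_i$ be its least value among the segments on which buyer $i$ bids. If $\rho_e<\beta_i$, then $b^\star_e=0$. If $\rho_e>\beta_i$, then $b^\star_e=c_e$: otherwise, moving money to $e$ from a funded segment attaining $\beta_i$ would change $\varphi$ at the rate $\log(\beta_i/\rho_e)<0$.

Thus $(\rho_e-\beta_i)(a_e-b_e^\star)\le0$ whenever $0\le a_e\le c_e$. If buyer $i$ spends at most $B_i$ in $a$, summing over her segments gives

$$\sum_e\rho_e(a_e-b^\star_e)\le\beta_i\sum_e(a_e-b^\star_e)\le0.$$

So no permitted way of spending gives her more utility than $b^\star$. □
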